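# Letting Noisy Data Choose the Reduced Dynamics: An Eckart–Young Theorem for Experiments from Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven hierarchical control, the system matrix of a reduced-order model (ROM) is fixed by hand, because it multiplies the unknown reconstruction matrix in a bilinear constraint. This paper designs the two matrices together for discrete-time linear systems. We take a certified simulation-function metric as given and minimize the worst-case reconstruction error over the ellipsoid generated by the recorded states. If the experiment starts at rest or returns to its initial state, the infimum at order $\hat n$ is exactly the $(\hat n+1)$-th singular value of the weighted data, for every input and every admissible disturbance. The bilinear constraint therefore costs nothing. For experiments that return to their initial state, we also construct ROMs with orthogonal system matrices. On the root-mean-square ellipsoid of the data, their complete closeness bound is optimal up to a factor depending only on the certified rate and the conditioning of the metric. If the initial state of the experiment is unrestricted, the optimal reconstruction error is NP-hard to approximate.

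## I. Introduction

Hierarchical control solves a synthesis problem on a small model and transfers the solution to a large system through an interface function. A simulation function (SF) bounds the resulting output mismatch at every time step [1]. Samari, Sandberg, Johansson, and Lavaei [2] showed how to obtain the reduced-order model (ROM), the SF, and the interface from one noisy trajectory of an unknown linear system.

One ingredient of their construction does not come from the data. The ROM matrix $\hat A$ and the reconstruction matrix $R=XK_1$ must satisfy $X_+K_1=XK_1\hat A$, where $X$ and $X_+$ hold the recorded states and their successors. This bilinearity is regarded as inherent to SF-based reduction, so $\hat A$ is fixed beforehand and the order is found by trial [2, Remarks 3.4 and 3.5]. Without the constraint, the best subspace of each dimension would come from a singular value decomposition. We ask: *how much accuracy does the constraint cost when $\hat A$ is chosen optimally, and can that choice be computed?*

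**Related Literature and Core Contribution.** The same bilinear equation occurs in model-based abstraction [1], [3] and is closely tied to moment matching [4]. Its data-driven form comes from [5], where the interpolation points are prescribed. In $\mathcal H_2$ reduction, these points are tuned iteratively to meet local optimality conditions [6]. We know of no earlier global optimality result for the joint design left open in [2].

The closest exact result is the Adamjan–Arov–Krein theorem [7], [8], which says that Hankel structure costs nothing in low-rank approximation. We borrow from Treil and Volberg [9] the idea of proving such statements through invariant subspaces of an indefinite form. Their theorem essentially covers the undisturbed impulse response of a system that is already a contraction. Here the system may be unstable, the input is arbitrary, and the record is finite and noisy.

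For any metric certified by the linear matrix inequality (LMI) of [2], we prove the following.

1. If the experiment starts at rest or returns to its initial state, the optimal reconstruction error equals the unconstrained Eckart–Young bound (Theorem 3.5).
2. If the experiment returns to its initial state, an explicit orthogonal $\hat A$ loses at most the factor $\sqrt{2(1+\lambda^2)}/(1-\lambda)$, where $\lambda$ is the certified rate (Theorem 3.8). This factor is tight up to $\sqrt2$, even if Schur matrices are allowed (Proposition 4.2). We also bound the complete closeness guarantee (Corollary 3.9). With more ROM states, its persistent part becomes independent of the discarded singular values (Theorem 3.10).
3. With an unrestricted initial state, the joint design is NP-hard to approximate (Theorem 4.3).

**Notation.** The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. For symmetric $Q$, we write $Q[v]=v^\top Qv$. For $P\succ0$, we set $|x|_P=|P^{1/2}x|$ and $\|M\|_P=\|P^{1/2}M\|$. The column space, pseudoinverse, and $j$-th largest singular value of $M$ are $\operatorname{col}(M)$, $M^\dagger$, and $\sigma_j(M)$. Coordinate vectors are denoted by $\mathrm e_j$. The *stable* and *antistable* subspaces of a matrix are its real spectral subspaces for the eigenvalues inside and outside the unit circle.

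## II. Problem Formulation

### A. System and ROM Descriptions

**Definition 2.1.** The system and its ROM of order $\hat n$ are

$$
\Sigma:\ x^+=Ax+Bu+w,\qquad\qquad \hat\Sigma:\ \hat x^+=\hat A\hat x+\hat B\hat u ,
$$

with outputs $x\in\mathbb R^n$ and $R\hat x\in\mathbb R^n$, respectively. The matrices $A$ and $B$ are unknown, $u\in\mathbb R^m$, and $w\in\mathbb W$. The ROM state and input lie in compact sets $\hat{\mathbb X}\subset\mathbb R^{\hat n}$ and $\hat{\mathbb U}$. A ROM input is *admissible* if it keeps $\hat x$ in $\hat{\mathbb X}$.

### B. Simulation Functions

**Definition 2.2** ([2]). A function $\mathcal S$ is an SF with constants $\alpha>0$, $\kappa\in(0,1)$, and $\rho,\psi\ge0$ if $\mathcal S(x,\hat x)\ge\alpha|x-R\hat x|^2$ and, for all $x$, $\hat x$, and admissible $\hat u$, some $u$ ensures

$$
\mathcal S(x^+,\hat x^+)\le\kappa\,\mathcal S(x,\hat x)+\rho|\hat u|^2+\psi\qquad\text{for all } w\in\mathbb W .
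$$

By [2, Theorem 2.4], trajectories starting from $\mathrm x$ and $\hat{\mathrm x}$ then satisfy, at every time $k$,

$$
|x(k)-R\hat x(k)|\le\delta:=\sqrt{\frac{\mathcal S(\mathrm x,\hat{\mathrm x})}{\alpha}+\frac{\rho\sup_j|\hat u(j)|^2+\psi}{\alpha(1-\kappa)}} .\tag{1}
$$

The case study of [2] removes the first term by starting the system in $\operatorname{col}(R)$. When the ROM must serve a full-dimensional set of initial states, this term measures what the reduction has discarded. We minimize it first and then return to the whole bound.

## III. Data-Driven Methodology

### A. Data Collection

An experiment of length $T$ gives

$$
X=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)],\quad U=[u(0)\ \cdots\ u(T-1)].
$$

With $H=[U^\top\ X^\top]^\top$, we have $X_+=[B\ \ A]H+W$ for an unknown disturbance matrix $W$. The two assumptions of [2] are in force throughout.

**Assumption 1.** Every $w\in\mathbb W$ satisfies $|w|\le\varepsilon$, where $\varepsilon>0$ is known.

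**Assumption 2.** The matrix $H$ has full row rank.

We call the experiment *from rest* if $x(0)=0$ and *closed* if $x(T)=x(0)$. In both cases,

$$
XX^\top\preceq\Gamma:=X_+X_+^\top .\tag{2}
$$

To recall the certificate of [2], fix $\kappa\in(0,1)$ and $\mu_1,\dots,\mu_6>0$, and put

$$
c_1=1+\mu_1+\mu_2+\mu_3,\qquad c_2=1+\tfrac1{\mu_1}+\mu_4+\mu_5,
$$

$$
c_3=1+\tfrac1{\mu_2}+\tfrac1{\mu_4}+\mu_6,\qquad c_4=1+\tfrac1{\mu_3}+\tfrac1{\mu_5}+\tfrac1{\mu_6}.
$$

The *certified rate* is $\lambda=\sqrt{\kappa/c_1}<1$. After a Schur complement and division by $c_1$, the LMI of [2] asks for $\bar P=P^{-1}\succ0$, $G$, and $t\ge0$ such that

$$
\lambda^2|v|_{\bar P}^2-\big|[(GP)^\top\ \ I]\,h\big|_{\bar P}^2\ \ge\ t\big(\varepsilon^2T|v|^2-|X_+^\top v-H^\top h|^2\big)\tag{3}
$$

for all $v\in\mathbb R^n$ and $h\in\mathbb R^{m+n}$.

**Theorem 3.1** ([2, Theorem 3.3]). *Suppose that (3) holds, $XK_2=0$, and*

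$$
X_+K_1=XK_1\hat A .\tag{4}
$$

*Let $R=XK_1$. Then $\mathcal S=|x-R\hat x|_P^2$ is an SF with interface $u=GP(x-R\hat x)+UK_1\hat x+UK_2\hat u$. Its constants are $\kappa$, $\alpha=\lambda_{\min}(P)$, and*

$$
\rho=c_3\lambda_{\max}(P)\big(\|X_+K_2-R\hat B\|+\varepsilon\sqrt T\|K_2\|\big)^2,\qquad
\psi=\lambda_{\max}(P)\,\varepsilon^2\Big(c_2T\|K_1\|^2\max_{\hat{\mathbb X}}|\hat x|^2+c_4\Big).
$$

The program in [2] has two further normalization constraints, which its proof does not use. Since (3) does not involve the ROM, *we assume from now on that it is feasible and fix any solution*. We write $\sigma_j=\sigma_j(P^{1/2}X_+)$.

**Definition 3.2.** A *matching pair* of order $\hat n$ is a solution $(K_1,\hat A)\in\mathbb R^{T\times\hat n}\times\mathbb R^{\hat n\times\hat n}$ of (4). Its *reconstruction error* is

$$
\mathcal E(R)=\max_{|g|\le1}\ \min_{\hat x\in\mathbb R^{\hat n}}|X_+g-R\hat x|_P .
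$$

For $1\le\hat n<n$, the *joint design problem* is to minimize $\mathcal E(R)$ over matching pairs of order $\hat n$. Its infimum is denoted by $\mathcal E^\star_{\hat n}$.

Thus $\mathcal E(R)^2$ is the worst initial value of the SF over the ellipsoid $\{X_+g:|g|\le1\}$, which contains $x(1),\dots,x(T)$. Rescaling the ellipsoid does not change the minimizers. Duality and the Eckart–Young theorem give

$$
\mathcal E(R)=\max\{|X_+^\top v|:\ R^\top v=0,\ |v|_{\bar P}\le1\}\ \ge\ \sigma_{\hat n+1}.\tag{5}
$$

### B. Optimal ROM Construction

Define the data-dependent matrices

$$
[B_0\ \ A_0]=X_+H^\dagger,\qquad W_0=X_+(I-H^\dagger H),\qquad \Theta=H^\dagger\begin{bmatrix}GP\\ I\end{bmatrix},\qquad F=X_+\Theta .
$$

They satisfy $X_+=A_0X+B_0U+W_0$, $W_0H^\top=0$, $X\Theta=I$, and $F=A_0+B_0GP$. The first lemma collects what we need from (3).

**Lemma 3.3.** *For $n\ge2$, we have $\|P^{1/2}FP^{-1/2}\|\le\lambda$ and $\varepsilon\sqrt{\alpha T}\,\|\Theta P^{-1/2}\|\le\sqrt2\,\lambda$.*

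*Proof.* Insert $h=(H^\dagger)^\top(X_+^\top v+y)$ in (3). Then $X_+^\top v-H^\top h=W_0^\top v-H^\dagger Hy$, and these two vectors are orthogonal. Hence

$$
|F^\top v+\Theta^\top y|_{\bar P}\le\lambda|v|_{\bar P}\qquad\text{whenever}\quad|W_0^\top v|^2+|y|^2\le\varepsilon^2T|v|^2 .
$$

Since $W_0=W(I-H^\dagger H)$, we have $\|W_0\|_F^2\le\varepsilon^2T$. Taking $y=0$ proves the first claim.

The same Frobenius bound gives a unit vector $v$ with $|W_0^\top v|^2\le\varepsilon^2T/2$. Applying the inequality to $\pm y$ shows that $|\Theta^\top y|_{\bar P}\le\lambda/\sqrt\alpha$ whenever $|y|^2\le\varepsilon^2T/2$. This is the second claim. ∎

The next lemma concerns Lyapunov inequalities with an indefinite matrix. Part (a) is a form of the elimination lemma with inertia constraints (cf. [10]), and part (b) is the classical inertia theorem. We include their proofs.

**Lemma 3.4.** *Let $Q\in\mathbb R^{n\times n}$ be symmetric and nonsingular, with $r$ negative eigenvalues.*

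*(a) If $Q[v]>Q[\mathsf A^\top v]$ for all nonzero $v\in\ker\mathsf B^\top$, then some $F_*=\mathsf A+\mathsf BL$ satisfies $Q-F_*QF_*^\top\succ0$.*

*(b) If $Q-F_*QF_*^\top\succ0$, then the stable and antistable subspaces of $F_*^\top$ have dimensions $n-r$ and $r$. The form $Q$ is positive definite on the first and negative definite on the second.*

*Proof.* (a) The form $Q[v]-Q[\xi]$ on $\mathbb R^{2n}$ has $n$ positive and $n$ negative squares. It is positive definite on

$$
\mathcal L_0=\{(v,\mathsf A^\top v):v\in\ker\mathsf B^\top\}.
$$

Diagonalize the form on the form-orthogonal complement of $\mathcal L_0$. This gives $\operatorname{rank}\mathsf B$ vectors $(v_i,\xi_i)$ that extend $\mathcal L_0$ to a positive definite subspace of dimension $n$.

Replace $v_i$ by $v_i+\tau b_i$, where the $b_i$ form a basis of $\operatorname{col}(\mathsf B)$. Positivity persists for small $\tau$. The determinant formed by a basis of $\ker\mathsf B^\top$ and these vectors is a polynomial in $\tau$ with nonzero leading coefficient. For all small $\tau\ne0$, the subspace is therefore a graph $\{(v,F_*^\top v):v\in\mathbb R^n\}$. It contains $\mathcal L_0$, so $F_*-\mathsf A=\mathsf BL$ for some $L$.

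(b) Testing the inequality on complex eigenvectors excludes eigenvalues of modulus one. Put $N=F_*^\top$. For a stable $v\neq0$, the sequence $Q[N^jv]$ is nonincreasing, drops at its first step, and tends to zero. Thus $Q[v]>0$. Using $N^{-j}v$ on the antistable subspace gives $Q[v]<0$ there. The two dimensions sum to $n$ and are at most $n-r$ and $r$, so equality holds. ∎

We can now state the main result.

**Theorem 3.5.** *Suppose that (2) holds, as it does for every experiment that is from rest or closed. Then*

$$
\boxed{\ \mathcal E^\star_{\hat n}=\sigma_{\hat n+1}(P^{1/2}X_+)\qquad\text{for all }1\le\hat n<n.\ }
$$

*More precisely, let $\sigma_{r+1}<\sigma<\sigma_r$.*

*(i) There is a matching pair of order $r$ with $\mathcal E(R)<\sigma$, in which all eigenvalues of $\hat A$ lie outside the unit circle.*

*(ii) If $\sigma$ exceeds the noise floor $\sigma_{\rm w}:=\|W_0\|_P/\sqrt{1-\lambda^2}$, this pair can be chosen with $\operatorname{col}(K_1)\subseteq\operatorname{col}(H^\top)$.*

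*Proof.* The matrix $Q=\sigma^2\bar P-\Gamma$ is nonsingular and has $r$ negative eigenvalues. We first show that it satisfies the hypothesis of Lemma 3.4(a), and then extract the ROM.

Let $B_0^\top v=0$. Then $A_0^\top v=F^\top v$, so $|A_0^\top v|_{\bar P}\le\lambda|v|_{\bar P}$ by Lemma 3.3. Moreover, $X_+^\top v=X^\top A_0^\top v+W_0^\top v$ is an orthogonal sum, so (2) gives

$$
\Gamma[v]\le\Gamma[A_0^\top v]+|W_0^\top v|^2 .
$$

Combining the two estimates,

$$
Q[v]-Q[A_0^\top v]\ \ge\ \sigma^2(1-\lambda^2)|v|_{\bar P}^2-|W_0^\top v|^2\qquad\text{for }v\in\ker B_0^\top .\tag{6}
$$

Hence Lemma 3.4(a) applies with $\mathsf A=A_0$ and $\mathsf B=[B_0\ \ W_0]$. It yields $F_*=A_0+B_0L_1+W_0L_2$ with $Q-F_*QF_*^\top\succ0$. If $\sigma>\sigma_{\rm w}$, the right side of (6) is positive for every $v\ne0$. In that case we use $\mathsf B=B_0$ and take $L_2=0$.

Let the columns of $R$ be a basis of the antistable subspace of $F_*$, which has dimension $r$. Define $\hat A$ by $F_*R=R\hat A$, and set

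$$
K_1=\Big(H^\dagger\begin{bmatrix}L_1\\ I\end{bmatrix}+(I-H^\dagger H)L_2\Big)R .
$$

Then $XK_1=R$ and $X_+K_1=F_*R=R\hat A$, which is (4). The space $\ker R^\top$ is the stable subspace of $F_*^\top$. By Lemma 3.4(b), its nonzero vectors satisfy $|X_+^\top v|<\sigma|v|_{\bar P}$. Now (5) gives $\mathcal E(R)<\sigma$, proving (i) and (ii).

Finally, let $\sigma$ decrease to $\sigma_{\hat n+1}$. The number $r$ of singular values above $\sigma$ is at most $\hat n$. Padding $K_1$ and $\hat A$ with zeros, or taking $K_1=0$ if $r=0$, gives $\mathcal E_{\hat n}^\star\le\sigma_{\hat n+1}$. The reverse inequality is (5). ∎

Part (ii) matters for long noisy records. If $[X^\top\ X_+^\top]^\top$ has full row rank, any $(R,\hat A)$ can be made to satisfy (4) by using the recorded disturbance as a fictitious input. Above the noise floor, the optimum can be approached without this device.

With one input, the optimizer has a closed form. It is the unstable zero dynamics of the first discarded principal component.

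**Corollary 3.6.** *Let $m=1$, let (2) hold, and let $\sigma_{\hat n+1}>\sigma_{\rm w}$ be a simple singular value. Let $\Gamma v=\sigma_{\hat n+1}^2\bar Pv$ and assume $v^\top B_0\ne0$. Then*

$$
F_*=A_0-\frac{B_0v^\top A_0}{v^\top B_0}
$$

*has exactly $\hat n$ eigenvalues outside the unit circle. Its antistable subspace is $\operatorname{col}(R)$ for a matching pair attaining $\mathcal E_{\hat n}^\star$. Among pairs with $W_0K_1=0$, no other subspace is optimal.*

*Proof.* Put $Q=\sigma_{\hat n+1}^2\bar P-\Gamma$. Since $Qv=0$ and $F_*^\top v=0$, both descend to $\mathbb R^n/\operatorname{span}(v)$, where $Q$ is nonsingular with $\hat n$ negative squares. Every class has a representative in $\ker B_0^\top$, on which $F_*^\top=A_0^\top$. By (6), Lemma 3.4(b) applies on the quotient. Thus $Q$ is nonnegative on the stable subspace of $F_*^\top$, which has codimension $\hat n$, and negative definite on the antistable one. The construction in Theorem 3.5 gives an optimal pair.

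Conversely, take an optimal pair with $W_0K_1=0$, and let $\mathcal N=\ker R^\top$. By (5), $Q$ is nonnegative on $\mathcal N+\operatorname{span}(v)$, so this space has dimension at most $n-\hat n$. Therefore $v\in\mathcal N$ and $\dim\mathcal N=n-\hat n$.

Multiplying $A_0R+B_0UK_1=R\hat A$ by $v^\top$ determines $UK_1$ and gives $F_*R=R\hat A$. So $\mathcal N$ is invariant under $F_*^\top$. It has no antistable part, and hence equals the stable subspace. ∎

### C. ROMs with Orthogonal Dynamics

An antistable ROM needs sustained input to stay in $\hat{\mathbb X}$, and (1) charges for that input. With an orthogonal $\hat A$, arbitrarily small inputs suffice. Put

$$
\beta=\frac1{1-\lambda}\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}} .
$$

**Lemma 3.7.** *Take a matching pair with $\hat A$ orthogonal and $\|K_1\|\le\bar k$, where $\bar k>0$. Let $\hat{\mathbb X}$ and $\hat{\mathbb U}$ be the centered balls of radii $T^{-1/2}$ and $1$. Let $K_2=0$ and $\hat B=\gamma I$, with $\gamma>0$ and $\gamma\|R\|\le\varepsilon/2$.*

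*Then the ROM can be steered admissibly between any two of its states. Moreover, $\kappa$ and the $\mu_i$ can be chosen, without changing $\lambda$, so that*

$$
\delta\le\sqrt{\mathcal S(\mathrm x,\hat{\mathrm x})/\alpha}+\beta\varepsilon\,(\bar k+3/2).\tag{7}
$$

*Proof.* In the coordinates $\hat A^{-k}\hat x(k)$, the ROM is an integrator confined to the same ball. To reach a target $\hat x_f$ at a sufficiently large time $k$, follow the segment to $\hat A^{-k}\hat x_f$.

Let $(a_2,a_3,a_4)=\varepsilon(\bar k,\tfrac12,1)$ and $a=a_2+a_3+a_4$. Put $\kappa=p_1=\lambda$ and $p_i=(1-\lambda)a_i/a$ for $i\ge2$. Choose

$$
(\mu_1,\dots,\mu_6)=\Big(\frac{p_2}{p_1},\frac{p_3}{p_1},\frac{p_4}{p_1},\frac{p_3}{p_2},\frac{p_4}{p_2},\frac{p_4}{p_3}\Big).
$$

Then $c_i=1/p_i$ and $\kappa/c_1=\lambda^2$. Theorem 3.1 gives

$$
\rho+\psi\le\lambda_{\max}(P)\sum_{i\ge2}\frac{a_i^2}{p_i}=\frac{\lambda_{\max}(P)\,a^2}{1-\lambda}.
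$$

Substituting in (1) proves (7). ∎

The next construction starts from an orthogonal Procrustes fit, as in physics-informed dynamic mode decomposition [11]. It then corrects the basis so that (4) holds exactly.

Let $V\in\mathbb R^{T\times\hat n}$ contain the leading right singular vectors of $P^{1/2}X_+$. Let $Z$ be the cyclic permutation matrix with $X_+Z=[x(T)\ x(1)\ \cdots\ x(T-1)]$. Take a polar decomposition $V^\top Z^\top V=\hat A\,\Xi$, with $\hat A$ orthogonal and $\Xi\succeq0$, and define

$$
K_0=(V\hat A+Z^\top V)(I+\Xi)^{-1},\qquad Y\hat A-FY=X_+K_0-XK_0\hat A,\qquad K_1=K_0+\Theta Y.\tag{8}
$$

**Theorem 3.8.** *For any experiment, the Sylvester equation in (8) has a unique solution $Y$, and $(K_1,\hat A)$ is a matching pair. With $\sigma=\sigma_{\hat n+1}$ and $\omega=|x(T)-x(0)|_P$,*

$$
\|X_+-RV^\top\|_P\le\frac{\sqrt{2(1+\lambda^2)}\,\sigma+\sqrt2\lambda\omega}{1-\lambda},\qquad
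\|K_1\|\le\sqrt2+\|\Theta P^{-1/2}\|\,\frac{2\sigma+\sqrt2\omega}{1-\lambda}.
$$

*In particular, for a closed experiment,*

$$
\mathcal E(R)\le\frac{\sqrt{2(1+\lambda^2)}}{1-\lambda}\,\mathcal E_{\hat n}^\star .
$$

*Proof.* Direct multiplication gives

$$
V^\top K_0=\hat A,\qquad V^\top ZK_0=I,\qquad K_0^\top K_0=2(I+\Xi)^{-1}\preceq2I .
$$

With $\Pi=I-VV^\top$, both $\Pi K_0$ and $\Pi ZK_0$ therefore have Gram matrix $K_0^\top K_0-I\preceq I$. Also $\|X_+\Pi\|_P=\sigma$. Put $R_0=X_+V$ and

$$
N_1=XK_0-R_0=X_+\Pi ZK_0+(x(0)-x(T))\mathrm e_1^\top K_0,\qquad N_2=X_+K_0-R_0\hat A=X_+\Pi K_0 .
$$

Then $\|N_1\|_P\le\sigma+\sqrt2\omega$ and $\|N_2\|_P\le\sigma$.

By Lemma 3.3 and the orthogonality of $\hat A$, every $M\in\mathbb R^{n\times\hat n}$ satisfies

$$
\|M\hat A-FM\|_P\ge(1-\lambda)\|M\|_P .\tag{9}
$$

Hence $Y$ exists and is unique, and

$$
X_+K_1=X_+K_0+FY=(XK_0+Y)\hat A=XK_1\hat A .
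$$

The right side of the Sylvester equation equals $N_2-N_1\hat A$. So (9) gives $\|Y\|_P\le(2\sigma+\sqrt2\omega)/(1-\lambda)$, which proves the bound on $K_1$.

The matrix $N=R-R_0=N_1+Y$ solves $N\hat A-FN=N_2-FN_1$. By (9),

$$
\|N\|_P\le\frac{(1+\lambda)\sigma+\sqrt2\lambda\omega}{1-\lambda}.
$$

Finally, $X_+-RV^\top=X_+\Pi-NV^\top$, and the two terms have orthogonal row spaces. Its norm is thus at most $(\sigma^2+\|N\|_P^2)^{1/2}$, which gives the first bound. The last assertion follows from (5) with $\omega=0$. ∎

This controls every term of (1). Consider initial states in the root-mean-square ellipsoid $\mathbb X_0=\{X_+g:|g|\le T^{-1/2}\}$, and put $s=\sigma_{\hat n+1}(X_+)/\sqrt T$.

**Corollary 3.9.** *For the ROM given by (8) and Lemma 3.7, every $\mathrm x=X_+g\in\mathbb X_0$, with $|g|\le T^{-1/2}$ and $\hat{\mathrm x}=V^\top g$, satisfies*

$$
\delta\le8\beta^2\max\Big\{\varepsilon,\ s+\frac{|x(T)-x(0)|}{\sqrt{2T}}\Big\}.
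$$

*No ROM of order $\hat n$, with any causal interface, guarantees a mismatch below $\max\{\varepsilon,s\}$ for all initial states in $\mathbb X_0$ and all disturbances of norm at most $\varepsilon$. For closed experiments, the design is therefore optimal up to the factor $8\beta^2$.*

*Proof.* Let $s'$ be the second argument of the maximum, and let $b=(2\sigma+\sqrt2\omega)/(1-\lambda)$. Then $b/\sqrt{\alpha T}\le2\beta s'$. Theorem 3.8 gives $\sqrt{\mathcal S(\mathrm x,\hat{\mathrm x})/\alpha}\le2\beta s'$. Together with Lemma 3.3, it allows us to take $\varepsilon\bar k=\sqrt2\varepsilon+2\sqrt2\beta s'$. By (7),

$$
\delta\le2\beta s'+3\beta\varepsilon+2\sqrt2\beta^2s'\le8\beta^2\max\{\varepsilon,s'\}.
$$

For the lower bound, some point of $\mathbb X_0$ is at distance at least $s$ from $\operatorname{col}(R)$. Also, one of the disturbances $w(0)=\pm\varepsilon\mathrm e_1$ produces a mismatch of at least $\varepsilon$ at time one. ∎

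The contribution of the initial SF value decays with time, while the second term of (7) persists. In Theorem 3.8, our bound on that term still involves $\sigma_{\hat n+1}$. More ROM states remove this dependence.

We use the following sparsification theorem [12]. If $\|M\|\le1$ and $\|M\|_F^2\le q$ with $q\ge1$, one can compute in polynomial time a diagonal $\Lambda\succeq0$ with $O(q)$ nonzero entries such that $\|M(\Lambda-I)M^\top\|\le1/4$. The tail average below is familiar from sampling recovery [13].

**Theorem 3.10.** *There is an absolute constant $C$ with the following property. For every closed experiment and every $1\le r<n$, some matching pair of order at most $Cr$ has $\hat A$ orthogonal and*

$$
\|K_1\|\le2\sqrt{n/r},\qquad \max_{|g|\le1}\min_{|\hat x|\le1}|X_+g-R\hat x|_P\le\tau:=\Big(\frac1r\sum_{j>r}\sigma_j^2\Big)^{1/2}.
$$

*The second term of (7) is then at most $\beta\varepsilon(2\sqrt{n/r}+3/2)$.*

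*Proof.* Let the columns of $\Psi$ be an orthonormal basis of $\operatorname{col}([X^\top\ X_+^\top])$, whose dimension $d$ lies between $n$ and $2n$. Since $XX^\top=\Gamma$, we have $X_+\Psi=X\Psi O$ for an orthogonal $O$. Rotate $\Psi$ so that $O$ is block diagonal with blocks of size at most two.

The matrix $M_0=(\Gamma+\tau^2\bar P)^{-1/2}X\Psi$ satisfies $\|M_0\|\le1$ and

$$
\|M_0\|_F^2=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau^2}\le2r .
$$

Apply [12] to $M=2^{-1/2}[M_0^\top\ \ \sqrt{r/d}\,I]^\top$. The two diagonal blocks of the resulting estimate give

$$
\Gamma\preceq2X\Psi\Lambda\Psi^\top X^\top+\tau^2\bar P,\qquad\|\Lambda\|\le1+\frac d{2r}\le\frac{2n}r .
$$

Raise each diagonal entry of $\Lambda$ to the maximum in its block. Both inequalities persist, the support at most doubles, and $\Lambda$ now commutes with $O$.

Let $K_1$ consist of the nonzero columns of $\Psi(2\Lambda)^{1/2}$, and let $\hat A$ consist of the corresponding blocks of $O$. Then (4) holds, $\|K_1\|^2\le4n/r$, and $\Gamma\preceq RR^\top+\tau^2\bar P$. The last inequality means that $X_+=[R\ \ \tau\bar P^{1/2}]\,\Omega$ for some $\|\Omega\|\le1$. Take $\hat x$ to be the upper block of $\Omega g$. ∎

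## IV. Discussion

### A. Feasibility and Tightness Analysis

Our examples must satisfy (3). The following lemma ensures this.

**Lemma 4.1.** *Let $W=0$ and $\|P^{1/2}AP^{-1/2}\|\le\ell<\lambda$. Choose $a>0$ with $(1+a)\ell^2<\lambda^2$. Then (3) holds with $G=0$ whenever*

$$
t\ge\frac{1+1/a}{\alpha\,\lambda_{\min}(HH^\top)},\qquad t\varepsilon^2T\le\frac{\lambda^2-(1+a)\ell^2}{\lambda_{\max}(P)} .
$$

*Proof.* Write $h=[B\ \ A]^\top v+y$. Then $X_+^\top v-H^\top h=-H^\top y$. Young's inequality gives

$$
\big|[0\ \ I]h\big|_{\bar P}^2\le(1+a)\ell^2|v|_{\bar P}^2+(1+1/a)|y|^2/\alpha .
$$

Substitute both in (3). ∎

The advice in [2] is to choose $\hat A$ Schur. This restriction has a price, and Theorem 3.8 identifies its worst-case value up to $\sqrt2$.

**Proposition 4.2.** *Let $0<\lambda<1$ and $c<\sqrt{1+\lambda^2}/(1-\lambda)$. There is a closed, undisturbed experiment satisfying (3) with $P=I$ for which every matching pair of order one with $|\hat A|\le1$ has $\mathcal E(R)>c\,\mathcal E_1^\star$.*

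*Proof.* Fix $0<\ell<\lambda$, a large integer $J$, and a small $\eta>0$. For $0\le j\le J$, put $a_j=\ell(2j/J-1)$. Let $b_0=b_J=1$, and let $b_j=J^{-2/3}$ otherwise. The system

$$
\xi^+=u,\qquad x_j^+=a_jx_j+\eta b_j\xi
$$

is controllable, and $\|A\|<\lambda$ for small $\eta$. Let $\phi$ have entries $1$ and $\eta b_j/(\mathrm i-a_j)$. For $T$ divisible by four, $\sqrt{2/T}\operatorname{Re}(\mathrm i^k\phi)$ is a closed trajectory. It satisfies $|X_+^\top v|=|v^\top\phi|$ and

$$
\sigma_2^2\le|\operatorname{Im}\phi|^2\le\eta^2\big(2(1+\ell^2)^{-2}+J^{-1/3}\big).
$$

If $\hat A=z$, then (4) makes $R$ orthogonal to each vector $v=(-\eta b_j,\,(z-a_j)\mathrm e_j)$. Since $v^\top\phi=\eta b_j(z-\mathrm i)/(\mathrm i-a_j)$, formula (5) gives, for every $R$ orthogonal to these vectors,

$$
\frac{\eta^2}{\mathcal E(R)^2}\le(1+\ell^2)\Big(\min_j\frac{(z-a_j)^2}{b_j^2(1+z^2)}+\eta^2\Big).
$$

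For $\ell\le|z|\le1$, an endpoint of the grid bounds the minimum by $(1-\ell)^2/2$. For $|z|\le\ell$, the nearest grid point bounds it by $J^{-2/3}$, which is smaller for large $J$. Taking $\ell$ close to $\lambda$, then $J$ large, then $\eta$ small, we obtain $\mathcal E(R)>c\,\sigma_2$ with a margin uniform in $z$.

It remains to meet Assumption 2. By controllability, for large $T$ some trajectory from zero to zero has full-rank data. Adding a small generic multiple of it gives a closed experiment with full rank. The orthogonality relations are unchanged, and $\mathcal E(R)$ and $\sigma_2$ are 1-Lipschitz in $X_+$, so the margin survives. Lemma 4.1 supplies (3) for small $\varepsilon$, and Theorem 3.5 gives $\mathcal E_1^\star=\sigma_2$. ∎

The factor $\sqrt{n/r}$ in Theorem 3.10 is also necessary in the worst case. Apply a unit pulse from rest to the chain $x_1^+=u$, $x_{j+1}^+=\ell x_j$, with $T=n+1$, $P=I$, and $0<\ell<\min\{\lambda,0.4\}$. Then $\tau<1/2$.

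Equation (4) says that the rows of $K_1$ satisfy $k_{j-1}=k_j\hat A$ for $j=1,\dots,n$. Approximating $x(1)=\mathrm e_1$ within $1/2$ with $|\hat x|\le1$ forces $|k_1|\ge1/2$. If $\|\hat A\|\le1$, all later rows are at least as long. Hence $\|K_1\|^2\ge\|K_1\|_F^2/\hat n\ge n/(4\hat n)$.

Finally, a fixed $\hat A=aI$, as in the case study of [2], can leave extra ROM states unused. For undisturbed data from a controllable system, the columns of $R$ lie in $\{x:(A-aI)x\in\operatorname{col}(B)\}$, which has dimension at most $m$. Thus $\mathcal E(R)\ge\sigma_{m+1}$ at every order.

### B. Scalability Analysis

Once (3) is solved, Theorems 3.5 and 3.8 need only standard matrix factorizations and linear equations. Under (2), one singular value decomposition gives the optimal error at all orders, so no search over $\hat n$ is needed.

Without (2), the bilinearity is a real computational obstacle. The following reduction adapts Natarajan's argument for sparse approximation [14].

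**Theorem 4.3.** *Given $\hat n$, rational data from one undisturbed trajectory satisfying Assumption 2, and a rational solution of (3) with $\lambda=1/2$, it is NP-hard to approximate $\mathcal E^\star_{\hat n}$ within a factor $2^n$.*

*Proof.* Take an instance of Exact Cover by 3-Sets on $3\hat n$ elements, and add all singletons to the family. Let $n$ be the resulting number of sets and $\Phi$ the element–set incidence matrix. Define $b\in\mathbb Z^n$ to be $-1$ on each triple. On each singleton, let $b$ be one plus the number of triples containing its element. Then $\Phi b=\mathbf 1$, no entry of $b$ vanishes, and $\sqrt n\le|b|\le n^2$. Put

$$
\eta=\frac{2^{-n}}{4n^2},\qquad P=\Phi^\top\Phi+\eta^2I,\qquad A=\frac{\eta}{8n^2}\operatorname{diag}(1,\dots,n),\qquad B=0 .
$$

Use $m=1$, $T=n+1$, $U=\mathrm e_T^\top$, and $x(0)=A^{-1}b$. The first $n$ columns of $X$ form a scaled Vandermonde matrix, so $H$ is invertible. Since $\eta^2I\preceq P\preceq4nI$, we have $\|P^{1/2}AP^{-1/2}\|\le1/4$. Lemma 4.1, with $a=1$, provides $t$ and $\varepsilon$ of polynomial bit length.

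Here $X_+=AX=[b\ \ Ab\ \cdots\ A^nb]$, so (4) is equivalent to $AR=R\hat A$. The feasible spaces $\operatorname{col}(R)$ are exactly the coordinate subspaces of dimension at most $\hat n$.

If an exact cover exists, its indicator $y$ satisfies $\Phi y=\mathbf 1$. The corresponding coordinate subspace gives

$$
\mathcal E_{\hat n}^\star\le|b-y|_P+\sum_{j\ge1}|A^jb|_P\le2\eta|b|+\eta|b|<2^{-n}.
$$

Otherwise, every choice of at most $\hat n$ sets misses an element. Then $|b-y|_P\ge|\mathbf 1-\Phi y|\ge1$ for every $\hat n$-sparse $y$, so $\mathcal E_{\hat n}^\star\ge1$. ∎

### C. Limitations

We take the metric $P$ as given and do not optimize it. Exact optimality concerns the reconstruction error over the data ellipsoid, and Theorem 3.5 does not bound $\rho$ or $\psi$. The complete bound (1) is shown to be optimal only up to $8\beta^2$, for closed experiments.

Our criterion also ignores the specification. A task that requires the ROM to rest at arbitrary points may still favor $\hat A=I$. The hard instances in Theorem 4.3 are stable but uncontrollable. Under (2), the complexity of exact optimization over Schur matrices $\hat A$ remains open.

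## V. Numerical Example

Consider $x_1^+=u$, $x_2^+=x_1/2$, $x_3^+=x_2/2$, started at rest with inputs $4,4,0,0,0$ and no disturbance. The experiment is closed and satisfies Assumption 2. By Lemma 4.1, $P=I$ and $G=0$ satisfy (3) for any $\lambda\in(1/2,1)$ and small $\varepsilon$. We have

$$
\Gamma=\begin{bmatrix}32&8&0\\8&8&2\\0&2&2\end{bmatrix},\qquad(\sigma_1,\sigma_2,\sigma_3)\approx(5.87,\ 2.53,\ 1.08).
$$

At order one, $\hat A=z$ forces $R$ to be a multiple of $(4z^2,2z,1)^\top$. The leading principal direction, approximately $(1,0.304,0.019)^\top$, is not of this form, so ordinary truncation violates (4).

The second eigenvector of $\Gamma$ is $v\approx(-0.313,1,0.454)^\top$. The zeros of $v^\top(zI-A)^{-1}B$ are approximately $1.80$ and $-0.20$. Corollary 3.6 selects the first, and the resulting line has the same worst-case error as the principal direction.

The table lists $\mathcal E(R)$, with the eigenvalues of $\hat A$ in parentheses.

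| Design | $\hat n=1$ | $\hat n=2$ |
|---|---|---|
| Best with fixed $\hat A=I$ | $2.83$ $(1)$ | $2.83$ $(1,\,1)$ |
| Orthogonal, Theorem 3.8 | $2.83$ $(1)$ | $1.21$ $(0.59\pm0.81\mathrm i)$ |
| Optimal, Corollary 3.6 | $2.53$ $(1.80)$ | $1.08$ $(0.96\pm1.17\mathrm i)$ |
| Unconstrained bound (5) | $2.53$ | $1.08$ |

## VI. Conclusion

For a certified metric and an experiment that is from rest or closed, the joint design of the ROM dynamics and the reconstruction matrix has the same optimal reconstruction error as unconstrained low-rank approximation. For closed experiments, an explicit orthogonal design also controls the complete closeness bound. With an unrestricted initial state, the problem is NP-hard. Optimizing the metric together with the ROM is a natural next question.
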